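\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Analysis of Stochastic Optimization under\\ Global Kurdyka-{\L}ojasiewicz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fatkhullin, Etesami, He and Kiyavash that the last iterate of the variance reduced method PAGER reaches accuracy $\epsilon$ with $\cO(\epsilon^{-2/\alpha})$ samples under the $\alpha$-P{\L} condition, $\alpha\in[1,2)$. An $\alpha$-P{\L} function satisfies the ordinary P{\L} inequality once its optimal value $f^*$ is replaced by $f^*+r$. With $r$ halved at every restart, each stage of PAGER is a linear contraction, and no nonlinear recursion has to be solved. The proof works under a weaker growth condition than the original one. It also gives the finite sum theorem, and we recover the same authors' rates for stochastic gradient descent by a similar argument.
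\end{abstract}

\section{Introduction}

Stochastic gradient methods are the standard tool for nonconvex problems in machine learning, from supervised training to policy optimization. We consider the online problem
\begin{equation}\label{eq:online}
\min_{x\in\R^d} f(x):=\E_{\xi\sim\mathcal D}[f_\xi(x)]
\end{equation}
and its finite sum form
\begin{equation}\label{eq:finite}
\min_{x\in\R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
The goal is a point $x$ with $\E[f(x)-f^*]\le\epsilon$, where $f^*=\inf f$. Without convexity this requires some other structure. A common choice is the global Kurdyka-{\L}ojasiewicz (K{\L}) inequality $\|\nabla f(x)\|\ge\phi(f(x)-f^*)$. The case $\phi(z)=\sqrt{2\mu}\,z^{1/\alpha}$ is the $\alpha$-P{\L} condition, and $\alpha=2$ is the classical Polyak-{\L}ojasiewicz (P{\L}) condition \cite{Polyak}.

Fatkhullin, Etesami, He and Kiyavash \cite{FEHK} bounded the sample complexity of stochastic gradient descent (SGD) under the $\alpha$-P{\L} condition by $\cO(\epsilon^{-(4-\alpha)/\alpha})$. Their main result \cite[Theorem 2]{FEHK} lowers this to $\cO(\epsilon^{-2/\alpha})$ for PAGER, a restarted version of PAGE \cite{PAGE}. The bound concerns the last iterate, has no logarithmic factor, and uses a parameter schedule that does not depend on $\epsilon$. In this paper we give a simpler proof that keeps all of these features.

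\subsection{Related Works and Open Questions}

\paragraph{Stochastic gradient descent.}
The rate of SGD under the $\alpha$-P{\L} condition was found in \cite{Fontaine} for bounded variance and extended in \cite{FEHK} to a more general noise model. Several works handle the underlying nonlinear recursion by making it linear. The SGD analysis in \cite{FEHK} uses a tangent line, and \cite{Jiang} uses auxiliary sequences and a generalization of Chung's lemma \cite{Chung}. Contraction factors that depend on the target accuracy appear in \cite{Csiba} for gradient descent, in \cite{Yuan} for policy gradient with $\alpha=1$, and in \cite{Hidden} under hidden convexity. Our Lemma~\ref{lem:shift} is a pointwise form of this idea.

\paragraph{Variance reduction for $\alpha=2$.}
One approach restarts a method from a randomly chosen iterate \cite{Reddi,ZhangXiao}. This changes the algorithm and gives no bound on the last iterate. Li et al.\ \cite{PAGE} instead show that a weighted sum of the optimality gap and the squared error of the gradient estimator contracts along the iterates of PAGE. We use their potential and their two one-step estimates, which we prove again. In the online case our choice of weight parallels the one made for STORM under the $2$-P{\L} condition in \cite{STORM}.

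\paragraph{Variance reduction for $\alpha<2$.}
The proof in \cite{FEHK} also starts from the potential of \cite{PAGE}. Jensen's and Bernoulli's inequalities lead to a nonlinear recursion in which the sign of the error term depends on the current potential. An induction over inner iterations, nested in an induction over stages, controls this sign. A separate lemma on sequences with $z_{t+1}\le z_t(1-bz_t^c)$ then bounds the length of a stage. Masiha et al.\ \cite{Local} later obtained the same exponent for a SARAH-type method under a local condition, together with a matching lower bound. Their upper bound also passes through a nonlinear recursion. This raises the following question:
\begin{quote}
\textit{Can PAGER be analyzed for every $\alpha\in[1,2)$ with the linear argument that suffices for $\alpha=2$?}
\end{quote}

\paragraph{The function class.}
Masiha, Kiyavash and Thiran \cite[Theorem 2.1]{Lower} showed that a function which is $L$-smooth and $\alpha$-P{\L} on all of $\R^d$, with $\alpha<2$, is constant. Read literally, the hypotheses of \cite[Theorem 2]{FEHK} are therefore degenerate. We make no use of this fact, since it says nothing about the algorithm. We work under a weaker hypothesis (Assumption~\ref{as:pl}) that includes the original one and is satisfied by nonconstant functions.

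\subsection{Contributions}

\begin{itemize}
\item We answer the question positively. Theorem~\ref{thm:online} recovers \cite[Theorem 2]{FEHK} for the same algorithm, with parameters of the same orders. Its entire proof is Lemma~\ref{lem:shift} and Appendices~\ref{app:step}--\ref{app:online}. The new step is to linearize the $\alpha$-P{\L} inequality at a level fixed in advance, before the gap is combined with the estimator error. Table~\ref{tab:compare} shows what this removes.
\item A second choice of parameters in the same argument gives the finite sum result \cite[Theorem 3]{FEHK}. The argument also shows that PAGE without restarts loses only a logarithmic factor (Remark~\ref{rem:norestart}).
\item We give short proofs of the SGD results \cite[Theorem 1 and Corollary 1]{FEHK}. The analysis of PAGER does not depend on them.
\end{itemize}

\begin{table}[h]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:online}. Both use the one-step estimates of \cite{PAGE} and an induction over stages.}
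\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
Step & Proof in \cite{FEHK} & This paper\\
\midrule
Use of $\alpha$-P{\L} & Jensen's and Bernoulli's inequalities & one pointwise linear bound\\
Recursion for the potential & nonlinear & linear\\
Sign of the error term & induction over inner iterations & fixed by the parameters\\
Length of a stage & lemma on nonlinear recurrences & geometric decay\\
Online and finite sum cases & two separate inductions & one induction\\
\bottomrule
\end{tabular}
\end{table}

\section{Assumptions and Discussion}

Throughout the paper we write
\[
u(x):=f(x)-f^*,\qquad c:=\frac{2-\alpha}{\alpha}\in[0,1],\qquad\text{so that}\quad 1+c=\frac2\alpha .
\]

\begin{assumption}[smoothness]\label{as:smooth}
We have $f^*>-\infty$, and $\nabla f$ is $L$-Lipschitz for some $L>0$.
\end{assumption}

\begin{assumption}[global K{\L}]\label{as:kl}
For all $x$, $\|\nabla f(x)\|\ge\phi(u(x))$, where $\phi:\R_+\to\R_+$ is continuous, $\phi(0)=0$, and $\phi^2$ is convex.
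\end{assumption}

\begin{assumption}[$\alpha$-P{\L} up to level $R$]\label{as:pl}
For some $\alpha\in[1,2]$, $\mu>0$ and $R\in(0,\infty]$,
\[
\|\nabla f(x)\|^2\ge 2\mu\,u(x)\min\{u(x),R\}^{c}\qquad\text{for all }x\in\R^d .
\]
\end{assumption}

\paragraph{Connections with other assumptions.}
For $R=\infty$, Assumption~\ref{as:pl} is exactly the $\alpha$-P{\L} condition of \cite{FEHK}. For $R<\infty$ it is weaker: it asks for that condition where $u\le R$, and for an ordinary P{\L} inequality elsewhere. Appendix~\ref{app:examples} gives smooth nonconstant examples. A finite $R$ can be raised to any finite $R'$ if $\mu$ is replaced by $\mu(R/R')^c$.

We use Assumption~\ref{as:pl} through the following consequence, which is the P{\L} inequality with $f^*+r$ in place of $f^*$.

\begin{lemma}[shifted P{\L} inequality]\label{lem:shift}
Let Assumption~\ref{as:pl} hold, let $r$ be a real number with $0<r\le R$, and put $m:=2\mu r^c$. Then
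\[
\|\nabla f(x)\|^2\ge m\,\big(u(x)-r\big)\qquad\text{for all }x\in\R^d .
\]
\end{lemma}
\begin{proof}
If $u(x)\le r$, the right side is not positive. Otherwise $\min\{u(x),R\}\ge r$, so $\|\nabla f(x)\|^2\ge m\,u(x)$.
\end{proof}

For SGD we use the noise model of \cite{FEHK}.

\begin{assumption}[expected smoothness]\label{as:es}
The estimator $g_k(x,\xi)$ costs $b_k$ samples, has mean $\nabla f(x)$, and satisfies
\[
\E\|g_k(x,\xi)\|^2\le 2A\,h(u(x))+B\|\nabla f(x)\|^2+\frac{C}{b_k}.
\]
Here $A,B,C\ge0$, and $h:\R_+\to\R_+$ is concave and nondecreasing with $h(0)=0$.
\end{assumption}

\section{Stochastic Gradient Method}\label{sec:sgd}

SGD with restarts runs in stages $k=1,2,\dots$ from a fixed initial point. Stage $k$ consists of $T$ steps $x^+=x-\eta_kg_k(x,\xi)$, each with a fresh sample $\xi$. Let $\delta_k$ be the expected value of $u$ at the start of stage $k$. As in the proof of \cite[Lemma 1]{FEHK}, the stepsizes are taken to satisfy $LB\eta_k\le1$.

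\subsection{Dynamics of SGD}

Assumptions~\ref{as:smooth} and~\ref{as:es} give $\E[u(x^+)\mid x]\le u(x)-\eta_k\|\nabla f(x)\|^2+\frac L2\eta_k^2\,\E\|g_k(x,\xi)\|^2$, and hence
\begin{equation}\label{eq:sgd}
\E[u(x^+)\mid x]\le u(x)-\frac{\eta_k}2\|\nabla f(x)\|^2+LA\eta_k^2\,h(u(x))+\frac{LC\eta_k^2}{2b_k}.
\end{equation}
Under Assumption~\ref{as:kl}, the right side is at most $F_k(u(x))$, where
\[
F_k(z):=z-\frac{\eta_k}2\phi^2(z)+LA\eta_k^2\,h(z)+\frac{LC\eta_k^2}{2b_k}.
\]

\begin{theorem}\label{thm:sgd}
Let Assumptions~\ref{as:smooth}, \ref{as:kl} and~\ref{as:es} hold, and let $s\ge0$ and $\omega>0$. Suppose that $F_k$ has a fixed point $\rho_k=\cO(k^{-s})$ with $F_k'(\rho_k)=1-\omega_k/k$ and $\omega\le\omega_k<2$. Then $\delta_k=\cO(k^{-s})$ for every integer $T>s/\omega$. If $s>0$, accuracy $\epsilon$ is reached in $\cO(\epsilon^{-1/s})$ iterations.
\end{theorem}

Taking $s=\zeta\nu$, in the notation of \cite{FEHK}, gives Theorem 1 of that paper.

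\subsection{Sample complexity of SGD}

For $\alpha$-P{\L} functions, Lemma~\ref{lem:shift} gives the rates without locating the fixed points.

\begin{corollary}\label{cor:sgd}
Let Assumptions~\ref{as:smooth}, \ref{as:pl} and~\ref{as:es} hold with $h(z)=z^\beta$ and $b_k=k^\tau$, where $\beta\in(0,1]$ and $\tau\ge0$. With the convention $\alpha/0=\infty$, put
\[
s:=\min\Big\{\frac{\alpha(1+\tau)}{4-\alpha},\ \frac{\alpha}{4-\alpha-\alpha\beta}\Big\}.
\]
Take $\eta_k=\eta_1k^{cs-1}$ with $\eta_1>0$ and $LB\eta_1\le1$, and let $T$ be a large enough constant. Then $\delta_k=\cO(k^{-s})$.
\end{corollary}

This formula contains the three cases of \cite[Corollary 1]{FEHK}, with stepsizes of the same orders. Summing the $b_k$ gives sample complexity $\cO(\epsilon^{-(1+\tau)/s})$, which is $\cO(\epsilon^{-(4-\alpha)/\alpha})$ for $\tau=0$.

\section{Faster Rates with Variance Reduction}\label{sec:vr}

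For a mini-batch $S$, let $\nabla f_S(x)$ be the average of $\nabla f_\xi(x)$ over $\xi\in S$.

\begin{assumption}[bounded variance]\label{as:bv}
For some $\sigma>0$ and all $x$, $\E\nabla f_S(x)=\nabla f(x)$ and $\E\|\nabla f_S(x)-\nabla f(x)\|^2\le\sigma^2/|S|$.
\end{assumption}

\begin{assumption}[average smoothness]\label{as:avg}
For some $\cL\ge0$ and all $x,y$, $\E\nabla f_S(x)=\nabla f(x)$ and
\[
\E\big\|\nabla f_S(x)-\nabla f_S(y)-\nabla f(x)+\nabla f(y)\big\|^2\le\frac{\cL^2}{|S|}\|x-y\|^2 .
\]
\end{assumption}

A \emph{PAGE step} with parameters $(\eta,p,b,b')$ maps $(x,g)$ to
\[
x^+=x-\eta g,\qquad
g^+=\begin{cases}
\nabla f_S(x^+)&\text{with probability }p,\\
g+\nabla f_{S'}(x^+)-\nabla f_{S'}(x)&\text{with probability }1-p,
\end{cases}
\]
where $|S|=b$ and $|S'|=b'$. The coin and the batches are independent of each other and of the past. The expected cost is at most $pb+2b'$ stochastic gradients. We write $v$ for the variance bound of the first branch. In the online case $v=\sigma^2/b$. In the finite sum case $S$ is the full index set and $v=0$.

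\emph{PAGER} \cite[Algorithm 2]{FEHK} starts from a pair $(\bar x_0,\bar g_0)$. Stage $k=0,\dots,K-1$ applies $T_k$ PAGE steps with parameters $(\eta_k,p_k,b_k,b_k')$ to $(\bar x_k,\bar g_k)$, and the resulting pair is $(\bar x_{k+1},\bar g_{k+1})$. The output is $\bar x_K$.

\subsection{PAGER as a sequence of linear contractions}

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:smooth}, \ref{as:pl} and~\ref{as:avg} hold, together with Assumption~\ref{as:bv} in the online case. Let $r$ and $m$ be as in Lemma~\ref{lem:shift}, and suppose that
\begin{equation}\label{eq:cond}
0<\eta\le\frac1{2L},\qquad 4\cL^2\eta^2\le pb',\qquad \eta m\le p\le1,\qquad 2v\le mr .
\end{equation}
Put $\lambda:=\eta/p$ and $\Phi(x,g):=u(x)+\lambda\|g-\nabla f(x)\|^2$. Then a PAGE step from any pair $(x,g)$ satisfies
\[
\E\,\Phi(x^+,g^+)-2r\le\Big(1-\frac{\eta m}2\Big)\big(\Phi(x,g)-2r\big).
\]
\end{lemma}

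The conditions \eqref{eq:cond} do not involve $(x,g)$, so the lemma can be iterated without any control of the trajectory. We apply it with a level $r$ that is halved at each restart. Fix a real number $\Delta$ with $0<\Delta\le R$ such that
\begin{equation}\label{eq:init}
u(\bar x_0)\le\Delta,\qquad \E\|\bar g_0-\nabla f(\bar x_0)\|^2\le2\mu\Delta^{2/\alpha},
\end{equation}
and set
\[
r_k:=2^{-k}\Delta,\qquad m_k:=2\mu r_k^c,\qquad\lambda_k:=\eta_k/p_k .
\]
Every initial pair admits such a $\Delta$, after raising $R$ if it is finite.

\begin{proposition}\label{prop:stages}
Under the assumptions of Lemma~\ref{lem:step}, suppose that for every $k$ the parameters of stage $k$ satisfy \eqref{eq:cond} with $(r,m)=(r_k,m_k)$, and that
\[
\lambda_{k+1}\le2\lambda_k,\qquad T_k=\Big\lceil\frac5{\eta_km_k}\Big\rceil .
\]
Then $\E\,u(\bar x_k)\le6r_k$ for all $k$.
\end{proposition}

It remains to choose the parameters. In the next two theorems $0<\epsilon\le\Delta$, since otherwise $\bar x_0$ is already accurate enough, and $K:=\lceil\log_2(6\Delta/\epsilon)\rceil$. The constants hidden in $\cO(\cdot)$ depend only on $\alpha$.

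\subsection{Online case}

\begin{theorem}\label{thm:online}
Consider problem \eqref{eq:online} under Assumptions~\ref{as:smooth}, \ref{as:pl}, \ref{as:bv} and~\ref{as:avg}, with $\alpha\in[1,2)$. Put $\kappa:=\max\{\cL/\mu,\,L/\mu,\,\Delta^c\}$ and run PAGER with
\[
\eta_k=\frac1{2\mu\kappa},\quad
p_k=\frac{r_k^c}{\kappa},\quad
b_k=\Big\lceil\frac{\sigma^2}{\mu r_k^{2/\alpha}}\Big\rceil,\quad
b_k'=\Big\lceil\frac1{p_k}\Big\rceil,\quad
T_k=\Big\lceil\frac5{p_k}\Big\rceil .
\]
Then $\E[f(\bar x_K)-f^*]\le\epsilon$. The number of iterations is $\cO(\kappa\,\epsilon^{-(2-\alpha)/\alpha})$, and the expected number of stochastic gradients is
\[
\cO\Big(\frac{\sigma^2}{\mu\,\epsilon^{2/\alpha}}+\frac{\kappa^2}{\epsilon^{2c}}\Big)
\;\le\;
\cO\Big(\Big(\frac{\sigma^2}\mu+\kappa^2\Delta^{2(\alpha-1)/\alpha}\Big)\epsilon^{-2/\alpha}\Big).
\]
\end{theorem}

\paragraph{Comparison with the original statement.}
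The schedule has the orders prescribed in \cite[Theorem 2]{FEHK}: $\eta_k=\Theta(1)$, $b_k=\Theta(2^{2k/\alpha})$, and $T_k,\,b_k',\,1/p_k=\Theta(2^{ck})$. The power of the initial error in the last bound also appears in the proof there, and is absorbed into $\cO(\cdot)$ in the statement.

That statement writes $\kappa=\cL/\mu$, but our two extra terms are implicit in its proof. The stepsize $\eta$ used there must satisfy $\eta\le1/(2\max\{L,\cL\})$. The first small batch size $\alpha/(8\eta\mu\bar\Psi_0^{\,c})$, where $\bar\Psi_0$ is the initial potential, must be at least $1$. Since $\Delta=4\bar\Psi_0$ satisfies \eqref{eq:init}, our $\kappa$ is at most $1/(\eta\mu)$, the quantity that \cite{FEHK} records as $\cO(\cL/\mu)$.

\begin{remark}[the role of restarts]\label{rem:norestart}
Run a single stage with the parameters $(\eta,p,b,b')$ of Theorem~\ref{thm:online} at the level $r=\epsilon/3$, and let $\bar g_0$ be a mini-batch gradient of size $b$. Initially $\E\Phi\le\Delta+r/2$, so Lemma~\ref{lem:step} gives $\E\,u(x_T)\le2r+\Delta e^{-pT/2}$. This is at most $\epsilon$ for $T=\lceil(2/p)\log(3\Delta/\epsilon)\rceil$. Thus plain PAGE meets the bounds of Theorem~\ref{thm:online} up to a factor $\log(3\Delta/\epsilon)$. Restarts remove this factor and the need to know $\epsilon$ in advance.
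\end{remark}

\subsection{Finite sum case}

\begin{theorem}\label{thm:finite}
Consider problem \eqref{eq:finite} under Assumptions~\ref{as:smooth}, \ref{as:pl} and~\ref{as:avg}, with $\alpha\in[1,2)$. Put $L_n:=\max\{L,\cL\sqrt{n+1}\}$ and run PAGER with
\[
p_k=\frac1{n+1},\quad b_k=n,\quad b_k'=1,\quad
\eta_k=\min\Big\{\frac1{2L_n},\frac{p_k}{m_k}\Big\},\quad
T_k=\Big\lceil\frac5{\eta_km_k}\Big\rceil .
\]
Then $\E[f(\bar x_K)-f^*]\le\epsilon$. The number of iterations and the expected number of stochastic gradients are both
\[
\cO\Big(n\log\frac{2\Delta}\epsilon+\frac{L+\sqrt n\,\cL}{\mu}\,\epsilon^{-(2-\alpha)/\alpha}\Big).
\]
\end{theorem}

As functions of $k$, we again have $\eta_k=\Theta(1)$ and $T_k=\Theta(2^{ck})$. This recovers \cite[Theorem 3]{FEHK}, whose largest stepsize $1/(2\sqrt n\cL)$ presupposes $L\le\sqrt n\cL$.

\section{Conclusion}

At accuracy $r$, an $\alpha$-P{\L} function can be treated as a P{\L} function with constant $\mu r^{(2-\alpha)/\alpha}$. This reduces the online and finite sum guarantees of PAGER to one linear inequality and a halving argument. Our hypothesis still restricts $f$ far from the optimum. We have not treated the class of \cite{Lower}, where the inequality holds only on a sublevel set and one must also control the probability of leaving that set.

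\appendix
\begin{center}\bfseries\Large Appendix\end{center}

\section{Examples}\label{app:examples}

\begin{example}
Let $\alpha\in(1,2)$ and $q=\alpha/(\alpha-1)>2$. Put $f(x)=|x|^q$ for $|x|\le1$ and $f(x)=1+\frac q2(x^2-1)$ for $|x|>1$. Then $f'$ is $q(q-1)$-Lipschitz. We have $(f')^2=q^2f^{2/\alpha}$ on $[-1,1]$, and $(f')^2=q^2x^2\ge2qf$ outside. So Assumption~\ref{as:pl} holds with $\mu=q$ and $R=1$. Since $\min\{u,1\}^c\ge\min\{u,1\}$, it also holds with exponent $1$ in place of $\alpha$. The $2$-P{\L} condition fails, because $(f')^2/f\to0$ as $x\to0$.
\end{example}

\begin{example}
Let $f$ be as above, and let $\psi:\R\to\R$ be smooth, with $\psi'>0$ and $\psi(x)=x$ outside a compact interval. Then $f\circ\psi$ satisfies Assumption~\ref{as:smooth}, and satisfies Assumption~\ref{as:pl} with $\mu=q(\min\psi')^2$ and $R=1$. It is nonconvex if $\psi''$ is sufficiently negative at a point where $\psi>1$.
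\end{example}

\section{Proofs for Section~\ref{sec:sgd}}

Every $\delta_k$ is finite, by \eqref{eq:sgd} and the bound $h(z)\le h(1)(1+z)$.

\subsection{Proof of Theorem~\ref{thm:sgd}}

We keep the tangent line of \cite{FEHK} and replace the expansion of the recursion by the following form of Chung's lemma \cite{Chung}.

\begin{lemma}\label{lem:chung}
Let $s\ge0$, $\omega>0$, $T>s/\omega$ and $\rho_k=\cO(k^{-s})$. Suppose that for all large $k$,
\[
\delta_{k+1}-\rho_k\le q_k(\delta_k-\rho_k),\qquad 0\le q_k\le(1-\omega/k)^T .
\]
Then $\delta_k=\cO(k^{-s})$.
\end{lemma}
\begin{proof}
Choose $\theta\in(0,1)$ with $(1-\theta)\omega T>s$. Since $(1-\omega/k)^T=1-\omega T/k+\cO(k^{-2})$, there is $k_0>\omega$ such that for $k\ge k_0$ the hypotheses hold and
\[
\theta+(1-\theta)q_k\le1-s/k\le(1+1/k)^{-s}.
\]
Choose $M$ with $\delta_{k_0}\le Mk_0^{-s}$ and $\rho_k\le\theta Mk^{-s}$ for $k\ge k_0$. If $k\ge k_0$ and $\delta_k\le Mk^{-s}$, then
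\[
\delta_{k+1}\le q_k\delta_k+(1-q_k)\rho_k\le Mk^{-s}\big(\theta+(1-\theta)q_k\big)\le M(k+1)^{-s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
The function $F_k$ is concave, so it lies below its tangent at $\rho_k$. Each step of stage $k$ therefore satisfies
\[
\E[u(x^+)\mid x]-\rho_k\le(1-\omega_k/k)\big(u(x)-\rho_k\big).
\]
For $k\ge2$ the factor is positive. Take expectations, iterate $T$ times, and apply Lemma~\ref{lem:chung} with $q_k=(1-\omega_k/k)^T$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sgd}}

\begin{proof}
The definition of $s$ gives $s(1+2c)\le1+\tau$ and $s(1+2c-\beta)\le1$. In particular $cs\le1/2$, so $LB\eta_k\le1$ for all $k$. In this proof put $r_k=Qk^{-s}$ and $m_k=2\mu r_k^c$. We can fix $Q$ so that, for all large $k$,
\[
4LA\eta_kr_k^\beta\le m_kr_k,\qquad 2LC\eta_k/b_k\le m_kr_k .
\]
Indeed, the ratios of the left sides to the right sides are constant multiples of
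\[
Q^{\beta-1-c}\,k^{s(1+2c-\beta)-1}\qquad\text{and}\qquad Q^{-1-c}\,k^{s(1+2c)-1-\tau}.
\]
Both exponents of $k$ are nonpositive. Both exponents of $Q$ are negative, except for the first when $c=0$ and $\beta=1$, and then the first ratio is $\cO(1/k)$.

For large $k$ we also have $r_k\le R$. Insert Lemma~\ref{lem:shift} and the bound $z^\beta\le r_k^{\beta-1}(z+r_k)$ into \eqref{eq:sgd}. With $u=u(x)$, this gives
\[
\E[u(x^+)\mid x]\le u-\frac{\eta_km_k}2(u-r_k)+\frac{\eta_km_k}4(u+r_k)+\frac{\eta_km_k}4r_k
=u-\frac\omega k(u-4r_k),
\]
where $\omega=\mu\eta_1Q^c/2$. Take expectations, iterate over the stage, and apply Lemma~\ref{lem:chung} with $\rho_k=4r_k$ and any integer $T>s/\omega$.
\end{proof}

\section{Proofs for Section~\ref{sec:vr}}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
Write $e=g-\nabla f(x)$ and $e^+=g^+-\nabla f(x^+)$. We first derive the two estimates of \cite{PAGE}. Smoothness, the bound $L\eta\le1/2$, and the identity $2\langle\nabla f(x),g\rangle=\|\nabla f(x)\|^2+\|g\|^2-\|e\|^2$ give
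\begin{equation}\label{eq:descent}
u(x^+)\le u(x)-\eta\langle\nabla f(x),g\rangle+\frac\eta4\|g\|^2
=u(x)-\frac\eta2\|\nabla f(x)\|^2+\frac\eta2\|e\|^2-\frac\eta4\|g\|^2 .
\end{equation}
In the first branch of the step, $e^+$ has second moment at most $v$. In the second branch, Assumption~\ref{as:avg} shows that $e^+-e$ has mean zero and second moment at most $\cL^2\eta^2\|g\|^2/b'\le p\|g\|^2/4$. Hence
\begin{equation}\label{eq:error}
\E\|e^+\|^2\le pv+(1-p)\|e\|^2+\frac p4\|g\|^2 .
\end{equation}
Add $\lambda=\eta/p$ times \eqref{eq:error} to \eqref{eq:descent}. The terms in $\|g\|^2$ cancel, leaving
\[
\E\,\Phi(x^+,g^+)\le\Phi(x,g)-\frac\eta2\Big(\|\nabla f(x)\|^2+\|e\|^2-2v\Big).
\]
By Lemma~\ref{lem:shift} and the conditions $m\lambda\le1$ and $2v\le mr$, the bracket is at least
\[
m\big(u(x)-r\big)+m\lambda\|e\|^2-mr=m\big(\Phi(x,g)-2r\big).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stages}}

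\begin{proof}
Let $\Phi_k$ be the potential with weight $\lambda_k$. We show by induction that $\E\,\Phi_k(\bar x_k,\bar g_k)\le12r_k$. For $k=0$, the left side is at most $2\Delta$, by \eqref{eq:init} and $\lambda_0\le1/m_0$. If the claim holds for $k$, then $T_k$ applications of Lemma~\ref{lem:step} give
\[
\E\,\Phi_k(\bar x_{k+1},\bar g_{k+1})\le2r_k+\Big(1-\frac{\eta_km_k}2\Big)^{T_k}10r_k\le2r_k+10e^{-5/2}r_k\le3r_k=6r_{k+1}.
\]
Since $\Phi_{k+1}\le2\Phi_k$, the claim holds for $k+1$. Since $u\le\Phi_k$, the same display gives $\E\,u(\bar x_{k+1})\le6r_{k+1}$. The bound for $\bar x_0$ is part of \eqref{eq:init}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}\label{app:online}

\begin{proof}
The definitions of $\kappa$ and of the parameters give
\[
\eta_k\le\frac1{2L},\qquad 4\cL^2\eta_k^2\le1\le p_kb_k',\qquad \eta_km_k=p_k\le1,\qquad \frac{2\sigma^2}{b_k}\le m_kr_k .
\]
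Also $\lambda_k=1/m_k$, so $\lambda_{k+1}=2^c\lambda_k\le2\lambda_k$. Proposition~\ref{prop:stages} yields $\E\,u(\bar x_K)\le6r_K\le\epsilon$.

Stage $k$ has $T_k\le6/p_k=6\kappa r_k^{-c}$ iterations. Since $b_k'\le2/p_k$, its expected cost is at most
\[
\frac6{p_k}\big(p_kb_k+2b_k'\big)\le6b_k+\frac{24}{p_k^2}\le\frac{6\sigma^2}{\mu r_k^{2/\alpha}}+\frac{30\kappa^2}{r_k^{2c}} .
\]
Because $r_{K-1}>\epsilon/6$, for every $s>0$ we have
\begin{equation}\label{eq:sum}
\sum_{k=0}^{K-1}r_k^{-s}\le\frac{(6/\epsilon)^s}{1-2^{-s}} .
\end{equation}
The choice $s=c$ gives the iteration bound, and the choices $s=2/\alpha$ and $s=2c$ give the cost bound. Finally, $\epsilon^{-2c}\le\Delta^{1-c}\epsilon^{-2/\alpha}$ and $1-c=2(\alpha-1)/\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\begin{proof}
Here $v=0$, and the other conditions in \eqref{eq:cond} hold by the choice of $\eta_k$. The weights $\lambda_k=\min\{(n+1)/(2L_n),\,1/m_k\}$ satisfy $\lambda_{k+1}\le2\lambda_k$. Proposition~\ref{prop:stages} yields $\E\,u(\bar x_K)\le\epsilon$. An iteration costs at most $p_kn+2\le3$ stochastic gradients in expectation, and
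\[
T_k\le\frac6{\eta_km_k}=6\max\Big\{n+1,\ \frac{L_n}{\mu r_k^c}\Big\}.
\]
Sum over the $K=\cO(\log(2\Delta/\epsilon))$ stages, using \eqref{eq:sum} with $s=c$.
\end{proof}

\end{document}
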